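# Error Rates Are Compression Rates for Nearest-Neighbor Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier that is determined by $s$ of its $n$ training points and fits the rest has error $\widetilde O(s/n)$. We prove a converse for the nearest-neighbor rule that holds for each dataset separately. Suppose that 1-NN makes $k$ mistakes on average when $n$ labeled points of a $d$-dimensional metric space arrive in random order. Then Hart's condensing rule, and a local version of OptiNet, keep at most $k\,e^{O(\sqrt{d\log n})}$ prototypes, times a factor logarithmic in the spread of the data. The factor $e^{\Theta(\sqrt{d\log n})}$ is optimal, even for freely placed prototypes. Without a dimension bound, the optimal guarantee is $\Theta(n^{2/3}k^{1/3})$ sample points.

It follows that, for arbitrary noiseless labels and under a mild condition on the marginal, the error exponent of 1-NN equals the compression exponent of the local rule. Under Tsybakov noise with parameter $\alpha$, we show that a polynomial rate $\varepsilon_m$ attained by $m$ random, perfectly labeled prototypes is attained by about $m\,\varepsilon_m^{\alpha/(1+\alpha)}$ learned prototypes. This exponent is also optimal. No result assumes smoothness, a lower bound on the density, or any regularity of the decision boundary.

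## Introduction

Sample compression gives Occam's razor a quantitative form: a rule that reproduces its training labels from a fraction $\kappa$ of the sample has error $\widetilde O(\kappa)$ (Littlestone and Warmuth 1986). In the PAC framework the implication can be reversed, since every learnable binary class admits a bounded compression scheme (Moran and Yehudayoff 2016; David, Moran, and Yehudayoff 2016). These reversals use boosting, so they need a learner that succeeds under every reweighting of the sample.

Non-parametric rules have no such guarantee. Their error decays at a rate that depends on the distribution and may be arbitrarily slow (Devroye, Györfi, and Lugosi 1996). Kerem and Weiss (2022) raised the question of which error and compression rates can be achieved together in this setting, and how the answer depends on the distribution and the instance space. Here we show that the learning curve itself supplies an answer.

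**Prototype learning rules.** A prototype rule stores a labeled set and predicts the label of the nearest stored point. The 1-NN rule stores the whole sample. Hart's (1968) rule stores a point only when it is misclassified. Proto-NN and Proto-$k$-NN store random points with denoised labels (Xue and Kpotufe 2018; Györfi and Weiss 2021), and OptiNet stores a net (Hanneke et al. 2021). See Bettinger, Portier, and Saumard (2026) for recent error bounds.

Two kinds of size guarantee are known. The first is geometric, and is stated in terms of the smallest distance between classes (Gottlieb, Kontorovich, and Nisnevitch 2014) or the number of points that serve as a nearest point of another class (Flores-Velazco and Mount 2020; Flores-Velazco 2020). The second is statistical, and is derived from smoothness and density assumptions. In particular, Kerem and Weiss (2022) bounded the size of OptiNet under such assumptions. They improved the bound by a lossless pruning step, ProtoComp, under a geometric margin condition. They left open whether the Tsybakov condition suffices for such a gain, and what happens beyond Euclidean space.

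Neither kind of guarantee says that an accurate nearest-neighbor rule must be compressible. For lossless pruning this is false. Let the two classes be equally likely and uniform on $[0,1]\times\{0\}$ and $[0,1]\times\{2\}$. The error of 1-NN is at most $2^{-n}$. Yet once both labels have appeared, every Voronoi cell borders a cell of the other class, and ProtoComp removes nothing.

**Main contributions.** Our first contribution is a converse to Occam's razor for 1-NN (Theorems 1 and 2). We consider a net with a locally varying radius, which we call LocalNet. Let $e_n$ be the error of 1-NN and $\kappa_n$ the compression rate of LocalNet. For every noiseless labeling, under a mild condition on the marginal alone,

$$
e_{n-1}\;\le\;\kappa_n\;\le\;e^{C\sqrt{\log n}}\cdot\frac1n\sum_{t<n}e_t .
$$

The upper bound also holds for the error of LocalNet, and for the compression rate and error of Hart's rule. Thus storing only the mistakes preserves any rate $n^{-a}$, $0<a\le1$, obtained by storing everything, up to a factor $n^{o(1)}$. Such rates are likewise unaffected by a change of norm or by approximate search.

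Our second contribution is to determine the worst-case relation between mistakes and size (Theorems 3 and 4). In dimension $d$ the unavoidable loss is $e^{\Theta(\sqrt{d\log n})}$. In general metric spaces, the best guarantee on the compression rate is the cube root of the mistake rate.

Our third contribution treats noisy multiclass labels (Theorem 5). Under the Tsybakov condition, a polynomial error rate for random prototypes yields a polynomial saving in size, with the optimal exponent. This addresses both questions of Kerem and Weiss, without their smoothness, strong density and geometric margin conditions.

Several ingredients come from earlier work. For noiseless data, LocalNet is the $\alpha$-RSS algorithm of Flores-Velazco and Mount (2020), run in an arbitrary order. The separation of points added on mistakes is used by Flores-Velazco (2020). Bounding 1-NN mistakes from above by a cover adapted to the class distances, which is our easy direction, follows Kulkarni and Posner (1995) and Dasgupta and So (2024). The new step is a matching lower bound on the mistakes, for every dataset. It uses the familiar device of finding a scale at which a measure grows slowly (see, e.g., Tolsa 2001), applied to two classes at once. Our tests for noisy labels resemble those of Balsubramani et al. (2019).

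## Problem setup

Let $(\mathcal X,\rho)$ be a separable metric space and $\mathcal Y=\{1,\dots,M\}$. Let $(X,Y)$ be a random pair in $\mathcal X\times\mathcal Y$, with $X\sim\mu$. Put $P_j(x)=\mathbb P\{Y=j\mid X=x\}$ and $g^*(x)=\arg\max_jP_j(x)$. The error of a classifier is $L(g)=\mathbb P\{g(X)\ne Y\}$, and $L^*=L(g^*)$. The sample $\mathcal D_n$ consists of $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$.

**Notation.** $B_u(x)$ is the closed ball of radius $u$ around $x$. Nearest-neighbor ties go to the smaller index. Logarithms are natural. The constants $c,C>0$ may change between occurrences. In statements about distributions, they may depend on $M$ and on the constants in the assumptions.

**Definition 1.** The space has *dimension at most* $d$, where $d\ge1$, if for all $0<u\le R$, a ball of radius $R$ contains at most $(4R/u)^d$ points with pairwise distances at least $u$.

This covers $\mathbb R^d$ with any norm, and every space of doubling dimension at most $d$.

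### Prototype learning rules

A *dataset* $\mathcal D$ is a finite indexed list of labeled points. Repeated instances count as different points and must have the same label. Points are *friends* if their labels agree, and *enemies* otherwise. A labeled set is *consistent* with $\mathcal D$ if its nearest-neighbor rule labels all of $\mathcal D$ correctly. A rule that keeps a set $S$ from $\mathcal D_n$ has *compression rate* $\mathbb E|S|/n$.

For $x\in\mathcal D$, let $\gamma(x)$ be the distance to its nearest enemy. The *spread* is $\Delta=\max\gamma/\min\gamma$. If only one label occurs, set $\gamma\equiv\infty$ and $\Delta=1$. Otherwise $\gamma$ is 1-Lipschitz: for friends this is the triangle inequality, and for enemies $x,x'$ both values lie in $(0,\rho(x,x')]$.

**LocalNet** scans the data once. It keeps the first point, and keeps a later point $x$ if all points kept so far are at distance at least $\gamma(x)/4$ from it. Every $x$ is then at distance less than $\gamma(x)/4$ from a kept point, so the output is consistent.

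**Hart's rule** starts from one point and repeatedly adds a point that the current set misclassifies, until there is none.

**Definition 2.** Let $0<\delta\le1$. A set $Z$ is *$\delta$-sparse* for a positive function $r$ if $\rho(z,z')\ge\delta\,r(z)$ for all distinct $z,z'\in Z$.

Suppose that $r$ is 1-Lipschitz and each point $z$ of a list is at distance at least $r(z)/b$ from its predecessors. Then each predecessor $z'$ has $r(z')\le(b+1)\rho(z,z')$, so the list is $1/(b+1)$-sparse. Hence the output of LocalNet is $1/5$-sparse for $\gamma$. The output of Hart's rule is $1/2$-sparse, because a misclassified point $x$ has no stored point closer than $\gamma(x)$.

## Error and compression

Present the points of $\mathcal D$ in uniformly random order, and predict the label of each from its nearest predecessor. Let $\operatorname{mis}(\mathcal D)$ be the expected number of mistakes, counting the first point as a mistake.

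**Theorem 1.** *Let $\mathcal D$ be a dataset of $n$ points in a space of dimension at most $d$. Every $S\subseteq\mathcal D$ that is $\delta$-sparse for $\gamma$ satisfies*

$$
|S|\le(48/\delta)^d\,e^{4\sqrt{d\log n}}\,(1+\log\Delta)\,\operatorname{mis}(\mathcal D).\tag{1}
$$

*In particular, (1) holds with $\delta=1/5$ for LocalNet and Hart's rule. Conversely, in any metric space, the output $S$ of LocalNet satisfies $\operatorname{mis}(\mathcal D)\le(1+\log n)|S|$.*

The mistakes of 1-NN in any fixed order form a $1/2$-sparse set. So (1) also shows that an adversarial order is not much worse than a random one.

To pass from datasets to distributions, we only need to control the spread.

**Definition 3.** The *small-ball condition* (**SBC**) holds if $\mathcal X$ is bounded and of finite dimension, and there are $C,\zeta>0$ such that independent $X,X'\sim\mu$ satisfy

$$
\mathbb P\{0<\rho(X,X')\le u\}\le Cu^\zeta\qquad\text{for all }u>0 .
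$$

The SBC does not involve the labels. It holds for every bounded density on a bounded subset of $\mathbb R^d$, and it allows atoms and singular measures.

Let $e_t$ be the expected error of 1-NN trained on $t$ samples, with $e_0=1$, and put $\bar e_n=\frac1n\sum_{t=0}^{n-1}e_t$. For noiseless labels, $\mathbb E\operatorname{mis}(\mathcal D_n)=n\bar e_n$.

**Theorem 2.** *Assume the SBC and that $Y$ is a function of $X$. Fix $b\ge1$. There is a $C$ such that, for all $n\ge3$, each of the following is at most $e^{C\sqrt{\log n}}\,\bar e_n$:*

*(i) the compression rates of LocalNet and Hart's rule;*

*(ii) the expected errors of these two rules;*

*(iii) the probability that some sample within distance $b\min_i\rho(X,X_i)$ of $X$ has a label other than $Y$.*

*Moreover, the compression rate $\kappa_n$ of LocalNet is at least $e_{n-1}$. Consequently, for $0<a\le1$,*

$$
e_n\le n^{-a+o(1)}\quad\Longleftrightarrow\quad\kappa_n\le n^{-a+o(1)} .
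$$

If $\rho/\lambda\le\rho'\le\lambda\rho$, then a nearest neighbor for $\rho'$ is a $\lambda^2$-approximate nearest neighbor for $\rho$, and conversely. By (iii), the set of exponents $a\in(0,1]$ attained by 1-NN is the same for both metrics. In $\mathbb R^d$, no fixed choice of norm or invertible linear change of features can improve it.

The subpolynomial factor in (1) cannot be replaced by a power of $\log n$, however the prototypes are chosen. Nor can the spread be omitted.

**Theorem 3.** *There are absolute constants $c,C>0$ for which the following hold. Prototypes may be placed anywhere in the ambient Euclidean space.*

*(a) For all $d\ge2$ and $n\ge e^{Cd}$, some binary dataset of $n$ points in $\mathbb R^d$ has $\operatorname{mis}(\mathcal D)\le3$ and $\Delta\le n$, while every consistent set has at least $e^{c\sqrt{d\log n}}$ prototypes.*

*(b) For all $n\ge C$, some binary dataset of $n$ points in $\mathbb R^2$ has $\operatorname{mis}(\mathcal D)\le C\log n$ and $\log\Delta\le Cn^{1/4}$, while every consistent set has at least $cn^{1/4}$ prototypes.*

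Without a bound on the dimension or the spread, accuracy still implies compression, with a different exponent.

**Theorem 4.** *In any metric space, a dataset of $n$ points has a consistent subset of size at most $3n^{2/3}\operatorname{mis}(\mathcal D)^{1/3}$. This is optimal up to a constant: for all integers $b,s\ge1$, some dataset of $n=b(s^3+s^2+1)$ points has $\operatorname{mis}(\mathcal D)\le4b$ and no consistent subset with fewer than $bs^2$ points.*

## Further compression under label noise

With noisy labels, the natural benchmark is the *ideal random rule*. It draws $m$ independent prototypes from $\mu$ and labels them by $g^*$. This is the rule that Proto-$k$-NN estimates. Let $A_m$ be its expected excess error, and $A'_m$ the probability that it disagrees with $g^*$ at $X$. For noiseless labels, both equal $e_m$.

Let $\eta(x)$ be the gap between the two largest values among $P_1(x),\dots,P_M(x)$. The *Tsybakov condition* with parameter $\alpha>0$ states that $\mathbb P\{\eta(X)\le t\}\le Ct^\alpha$ for $0<t\le1$. Put $\theta=\alpha/(1+\alpha)$. Optimizing over $t$ in $\mu(U)\le Ct^\alpha+t^{-1}\int_U\eta\,d\mu$ gives

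$$
\mu(U)\le C\Big(\int_U\eta\,d\mu\Big)^\theta\qquad\text{for all measurable }U.\tag{2}
$$

If $\eta$ is bounded away from zero, (2) holds with $\theta=1$.

We adapt LocalNet by replacing enemies with statistical evidence against a label. Fix a tolerance $\tau\in(0,1/3]$. For a ball $B$, let $n_j(B)$ count the samples in $B$ with label $j$, and put

$$
n(B)=\sum_jn_j(B),\qquad\sigma(B)=\sqrt{(n(B)+\log n)\log n}.
$$

Say that $B$ *rejects* $j$ if

$$
\max_{j'}n_{j'}(B)-n_j(B)\ge n\tau+C_0\,\sigma(B),
$$

where $C_0$ is the absolute constant in (5) below. The *test balls* are the balls $B_{\rho(X_i,X_l)}(X_i)$ with $i,l\le n$. Define

$$
R_j(x)=\min\{\rho(x,x')+u:\ B_u(x')\text{ is a test ball rejecting }j\},\qquad\hat\gamma(x)=\max_jR_j(x),
$$

with $\min\emptyset=\infty$. The function $\hat\gamma$ is either 1-Lipschitz or identically infinite.

The rule **LocalNet$_\tau$** runs LocalNet with $\hat\gamma$ in place of $\gamma$. It gives each kept point $x$ a label that maximizes $R_j(x)$. Only the smallest rejecting radius matters for each center and label, so the construction takes $O(n^2(M+\log n))$ operations.

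**Theorem 5.** *Assume the SBC and (2), with $0<\theta\le1$. For a suitable $C$, let*

$$
N_\tau=e^{C\sqrt{\log(1/\tau)}}\Big(1+\sup_{t\ge1}\min\{tA'_t,\ A_t/\tau\}\Big).\tag{3}
$$

*For $n\ge\max\{3,M\}$, the prototype set $S$ and the classifier $g_n$ of LocalNet$_\tau$ satisfy*

$$
\mathbb E|S|\le CN_\tau,\qquad\mathbb EL(g_n)-L^*\le C\tau N_\tau+C\Big(\frac{N_\tau\log n}{n}\Big)^{\frac1{2-\theta}}.\tag{4}
$$

*In particular, suppose that $A_m\le m^{-a+o(1)}$, where $0<a\theta\le1$. Then for $\tau=m^{-1-a(1-\theta)}$ and any $n\ge m^{1+2a(1-\theta)}$,*

$$
\mathbb E|S|\le m^{1-a\theta+o(1)},\qquad\mathbb EL(g_n)-L^*\le m^{-a+o(1)} .
$$

*The exponent $1-a\theta$ is optimal. Whenever $0<a\theta<1$, some distribution on $[0,1]$ satisfies these assumptions, while every rule with $s$ prototypes has excess error at least $c\,s^{-a/(1-a\theta)}$.*

To illustrate, consider the setting of Kerem and Weiss: $\beta$-Hölder functions $P_j$ on $\mathbb R^d$ with $\beta\le1$ and $\alpha\beta\le d$, and the strong density condition. Assume also that the density is bounded. The distance $T$ from $X$ to the nearest of $m$ random prototypes satisfies $\mathbb P\{T>u\mid X\}\le e^{-cmu^d}$. Splitting into dyadic ranges of $T$ gives

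$$
A_m\le\mathbb E\big[CT^\beta\,\mathbb I\{\eta(X)\le CT^\beta\}\big]\le Cm^{-\beta(1+\alpha)/d}.
$$

Take $m=n^{d/(2\beta+d)}$. Up to factors $n^{o(1)}$, Theorem 5 gives the minimax error and improves their compression rate $n^{-2\beta/(2\beta+d)}$ for OptiNet by the factor $n^{-\alpha\beta/(2\beta+d)}$. For $\alpha=\beta=1$, this is the gain they computed for a smooth boundary under the geometric margin condition. Here smoothness serves only to estimate $A_m$, and any other bound on $A_m$ can take its place.

## Conclusion

The learning curve of the nearest-neighbor rule controls how many prototypes are needed to match it. The loss in this conversion is $e^{\Theta(\sqrt{d\log n})}$ in dimension $d$ at polynomial spread, and a cube root in general metric spaces. Under label noise, the number of random prototypes can be reduced by a factor of about their excess error raised to the power $\alpha/(1+\alpha)$.

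The equivalence in Theorem 2 concerns LocalNet. The smallest consistent subset can be much smaller, as when the decision boundary is the bisector of two sample points. We also leave open whether $\tau$ can be chosen from the data so as to obtain both exponents in Theorem 5 without knowing $a$ and $\theta$.

## References

Balsubramani, A.; Dasgupta, S.; Freund, Y.; and Moran, S. 2019. An adaptive nearest neighbor rule for classification. *NeurIPS*.

Bettinger, J.; Portier, F.; and Saumard, A. 2026. Pointwise convergence of purely random partition estimators: from random trees to prototype rules. arXiv:2608.08360.

Dasgupta, S.; and So, G. 2024. Online consistency of the nearest neighbor rule. *NeurIPS*. arXiv:2410.23644.

David, O.; Moran, S.; and Yehudayoff, A. 2016. Supervised learning through the lens of compression. *NeurIPS*.

Devroye, L.; Györfi, L.; and Lugosi, G. 1996. *A Probabilistic Theory of Pattern Recognition*. Springer.

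Flores-Velazco, A. 2020. Social distancing is good for points too! arXiv:2006.15650.

Flores-Velazco, A.; and Mount, D. M. 2020. Coresets for the nearest-neighbor rule. *ESA*. arXiv:2002.06650.

Goldberg, P. W.; and Jerrum, M. R. 1995. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18.

Gottlieb, L.-A.; Kontorovich, A.; and Nisnevitch, P. 2014. Near-optimal sample compression for nearest neighbors. *NeurIPS*.

Györfi, L.; and Weiss, R. 2021. Universal consistency and rates of convergence of multiclass prototype algorithms in metric spaces. *JMLR* 22(151).

Hanneke, S.; Kontorovich, A.; Sabato, S.; and Weiss, R. 2021. Universal Bayes consistency in metric spaces. *Ann. Statist.* 49(4).

Hart, P. E. 1968. The condensed nearest neighbor rule. *IEEE Trans. Inf. Theory* 14(3).

Kerem, O.; and Weiss, R. 2022. On error and compression rates for prototype rules. arXiv:2206.08014.

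Kulkarni, S. R.; and Posner, S. E. 1995. Rates of convergence of nearest neighbor estimation under arbitrary sampling. *IEEE Trans. Inf. Theory* 41(4).

Littlestone, N.; and Warmuth, M. K. 1986. Relating data compression and learnability. Manuscript.

Moran, S.; and Yehudayoff, A. 2016. Sample compression schemes for VC classes. *J. ACM* 63(3).

Tolsa, X. 2001. BMO, $H^1$, and Calderón–Zygmund operators for non doubling measures. *Math. Ann.* 319.

Warren, H. E. 1968. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133.

Xue, L.; and Kpotufe, S. 2018. Achieving the time of 1-NN, but the accuracy of $k$-NN. *AISTATS*.

---

# Supplementary Material: Proofs

## Proof of Theorem 1

The following lemma, proved at the end of this section, replaces a sparse set by many disjoint balls on which a given quantity grows slowly.

**Lemma 6.** *Let $Z$ be a nonempty finite set in a space of dimension at most $d$. Suppose that $Z$ is $\delta$-sparse for $r:Z\to(0,\infty)$, and that $\max r/\min r\le\Delta$. For each $z\in Z$, let $\varphi_z:(r(z),\infty)\to[1,\Lambda]$ be nondecreasing. Then for every integer $J\ge1$ there are $u>0$ and $Z'\subseteq Z$ such that:*

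*(a) the balls $B_u(z)$, $z\in Z'$, are disjoint;*

*(b) $u>r(z)$ and $\varphi_z(3u)\le\Lambda^{1/J}\varphi_z(u)$ for all $z\in Z'$;*

*(c) $|Z|\le(J+1+\log_3\Delta)\,(8\cdot3^J/\delta)^d\,|Z'|$.*

Since $\operatorname{mis}(\mathcal D)\ge1$, we may assume in proving (1) that $|S|\ge2$. Then $\gamma$ is finite. For $z\in S$, let $j$ be its label and $j'$ the label of a nearest enemy. With $n_j(B)$ counting the points of label $j$ in $B$, set

$$
\varphi_z(u)=n_j(B_u(z))\cdot n_{j'}(B_u(z)).
$$

This lies in $[1,n^2]$ for $u>\gamma(z)$. Apply Lemma 6 with $Z=S$, $r=\gamma$ and $\Lambda=n^2$.

Fix $z\in Z'$. Consider the first point of label $j$ to arrive in $B_{3u}(z)$, and the first point of label $j'$ to arrive there. The relative orders of two disjoint sets in a random permutation are independent and uniform. So both points lie in $B_u(z)$ with probability

$$
\varphi_z(u)/\varphi_z(3u)\ge n^{-2/J}.
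$$

On this event, let $x$ be the later of the two. It has an earlier enemy within distance $2u$. All its earlier friends lie outside $B_{3u}(z)$, and so are at distance greater than $2u$ from it. Hence $x\in B_u(z)$ is a mistake. Since the balls $B_u(z)$ are disjoint, $\operatorname{mis}(\mathcal D)\ge n^{-2/J}|Z'|$. Therefore

$$
|S|\le(J+1)(1+\log\Delta)\,(8\cdot3^J/\delta)^d\,n^{2/J}\operatorname{mis}(\mathcal D).
$$

Put $h=\sqrt{d\log n}$ and $J=\lceil h/d\rceil$. Then $3^{Jd}\le3^de^{1.1h}$, $n^{2/J}\le e^{2h}$, and $J+1\le2+h\le2e^{h/2}$. This proves (1).

For the converse, assign to each $x\in\mathcal D$ a kept point at distance less than $\gamma(x)/4$. Sort the points assigned to a given prototype by their distance to it. If $x'$ comes before $x$ in this list, then $\rho(x,x')<\gamma(x)/2$, so $x$ is classified correctly whenever $x'$ arrives before it. Thus the $k$th point of the list is a mistake with probability at most $1/k$. Summing over the lists gives $\operatorname{mis}(\mathcal D)\le(1+\log n)|S|$. ∎

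### Proof of Lemma 6

For $z\in Z$, let $\ell$ be the integer with $r(z)<3^\ell\le3r(z)$. The $J$ ratios

$$
\varphi_z(3^{\ell+i+1})/\varphi_z(3^{\ell+i}),\qquad0\le i<J,
$$

have product at most $\Lambda$, so one of them is at most $\Lambda^{1/J}$. Let $u_z=3^{\ell+i}$ for such an $i$. Then $r(z)<u_z\le3^Jr(z)$.

The radii $u_z$ take at most $J+1+\log_3\Delta$ values. Let $u$ be the most frequent value, and $Z_u=\{z:u_z=u\}$. Let $Z'$ be a maximal subset of $Z_u$ with pairwise distances greater than $2u$. Then (a) and (b) hold.

The balls $B_{2u}(z)$, $z\in Z'$, cover $Z_u$. By sparsity, the points of $Z_u$ are at least $\delta u3^{-J}$ apart. So each of these balls contains at most $(8\cdot3^J/\delta)^d$ of them, which gives (c). ∎

## Proof of Theorem 2

By the SBC and a union bound, with probability at least $1-C/n$ all positive distances in $\mathcal D_n$ exceed $n^{-3/\zeta}$. Since $\mathcal X$ is bounded, $\log\Delta\le C\log n$ on this event. Off the event, any subset has at most $n$ points. As $n\bar e_n\ge1$, Theorem 1 shows that, for fixed $\delta$, the largest $\delta$-sparse subset of $\mathcal D_n$ has expected size at most $e^{C\sqrt{\log n}}\,n\bar e_n$. This proves (i).

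For (ii) we use the argument of Littlestone and Warmuth. Fix a set of $s\le n/2$ indices and put $\varepsilon_s=2(s+2)\log n/n$. The rule built from these samples has error above $\varepsilon_s$ and fits the other samples with probability at most $e^{-\varepsilon_sn/2}=n^{-s-2}$. There are at most $n^s$ such sets, and $\varepsilon_s>1$ for $s>n/2$. So any consistent output $S$ has expected error at most $2(\mathbb E|S|+2)\log n/n+1/n$. Now apply (i).

For (iii), take $n+1$ samples. Call a sample $x$ *bad* if it has an enemy within $b$ times its distance to the nearest other sample. Then $\rho(x,x')\ge\gamma(x)/b$ for every other sample $x'$, so the bad samples form a $1/b$-sparse set. By exchangeability, the probability in (iii) is their expected number divided by $n+1$. The bound follows because $(n+1)\bar e_{n+1}\le2n\bar e_n$.

A sample $x$ discarded by LocalNet has another sample closer than $\gamma(x)$. It is therefore classified correctly by 1-NN trained on the other $n-1$ samples. Taking expectations gives $ne_{n-1}\le\mathbb E|S|$.

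Finally, for $0<a\le1$, the bound $e_n\le n^{-a+o(1)}$ implies $\bar e_n\le n^{-a+o(1)}$. Together with the two bounds on $\kappa_n$, this proves the equivalence. ∎

## Proof of Theorem 3

Both datasets consist of *atoms*, each a labeled location with many copies. The atoms are arranged in levels. Each atom of positive level has a *parent* in the preceding level, which is a friend and is strictly closer to it than any enemy. The parent has at least $K$ times as many copies, where $K$ is the total number of atoms.

Only the first copy of an atom can be a mistake. At positive levels, a mistake also requires that this copy precede all copies of the parent, which has probability at most $1/(K+1)$. So the positive levels together contribute at most $1$ to $\operatorname{mis}(\mathcal D)$. We use the labels $\pm1$.

**Part (a).** Let $R\ge2$. Let $Z$ be a maximal subset of the ball of radius $R$ in $\mathbb R^{d-1}$ with pairwise distances at least $1$. Comparing volumes, $N=|Z|$ satisfies $R^{d-1}\le N\le(3R)^{d-1}$.

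Let $J$ be the least integer with $(3/2)^J>2R$, and put $h_j=(3/2)^{J-j}$. Given $\omega:Z\to\{\pm1\}$, create the following atoms for each $z\in Z$:

- at level $j=0,\dots,J$, the atoms $(z,\pm h_j)$, with labels $\pm1$;
- at level $J+1$, the atom $(z,\tfrac23\omega(z))$, with label $\omega(z)$;
- at level $J+2$, the atom $(z,0)$, with label $\omega(z)$.

There are $K=2N(J+2)$ atoms. An atom of level $j$ gets $K^{J+2-j}$ copies. Its parent is the atom of level $j-1$ with the same $z$ and the same label.

The two classes lie in opposite closed half-spaces. An atom at height $\pm h$ in levels $1,\dots,J+1$ is thus at distance $h/2$ from its parent and at least $h$ from every enemy. An atom of level $J+2$ is at distance $2/3$ from its parent and at least $1$ from every enemy. So the parent property holds.

Two friends at level $0$ are within distance $2R<h_0$ of each other, and all their enemies are at distance at least $h_0$. Level $0$ therefore contributes at most one mistake per label, and $\operatorname{mis}(\mathcal D)\le3$ for every $\omega$. Also $2/3\le\gamma\le2h_0\le6R$, so $\Delta\le9R$.

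The number of points is at most $K^{J+3}\le\exp(C_1d\log^2R)$, with $C_1$ absolute. Choose $R$ so that this last expression equals $n$. If the constant in $n\ge e^{Cd}$ is large enough, then $R$ exceeds any prescribed absolute constant and $9R\le n$. Add copies of one atom of level $0$ to reach exactly $n$ points. This preserves the bounds above.

It remains to choose $\omega$. We use Warren's (1968) bound, in the form given by Goldberg and Jerrum (1995): if $q\ge v$, then $q$ real polynomials of degree at most two in $v$ variables take at most $(16eq/v)^v$ sign vectors in $\{-,0,+\}^q$.

The labels that $s\le N$ prototypes assign to $Z\times\{0\}$ are determined by the $s$ prototype labels and the signs of $Ns^2$ differences of squared distances. These differences are polynomials of degree at most two in the $sd$ prototype coordinates, and $Ns^2\ge sd$. So at most

$$
2^s(16eNs/d)^{sd}\le N^{C_2sd}
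$$

labelings arise. This count includes smaller prototype sets, since a prototype may be repeated. There are $2^N$ choices of $\omega$, so one of them requires at least $cN/(d\log N)$ prototypes. For large $R$ we have $d\le\log N$, and

$$
\frac{cN}{d\log N}\ge\sqrt N\ge R^{d/4}=\exp\Big(\tfrac14\sqrt{d\log n/C_1}\Big).
$$

**Part (b).** For $i=1,\dots,N$, let $\omega_i=(-1)^i$, and take the following atoms with their coordinates multiplied by $10^i$:

- $(0,\pm5)$ at level $0$ and $(4,\pm5)$ at level $1$, with labels $\pm1$;
- $(4,3\omega_i)$ at level $2$ and $(4,0)$ at level $3$, with label $\omega_i$.

Here $K=6N$, and an atom of level $j$ gets $K^{3-j}$ copies. Parents have the same $i$ and the same label.

In units of $10^i$, the distances to the parent at levels $1,2,3$ are $4,2,3$. The distances to the nearest enemy are at least $5,3,3.35$. For the last value, note that enemies with the same $i$ are at distance at least $5$, atoms with smaller $i$ have norm below $0.65$, and atoms with larger $i$ have norm at least $40$. So the parent property holds.

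An atom of level $0$ is closer to each level-$0$ friend with smaller $i$ than to any enemy. It therefore causes a mistake with probability at most $1/i$. Hence $\operatorname{mis}(\mathcal D)\le3+2\log N$. Clearly $\log\Delta\le CN$.

There are at most $K^4$ points. Take $N=\lfloor n^{1/4}/6\rfloor$ and pad with copies of a level-$0$ atom with $i=1$. The $N$ atoms of level $3$ lie on a line with alternating labels. Voronoi cells are convex, so no cell of a consistent set contains two of them. At least $N$ prototypes are needed. ∎

## Proof of Theorem 4

The upper bound is trivial if only one label occurs. Otherwise, for each $x\in\mathcal D$, sort the other points by distance from $x$ and then by index. Let $k(x)$ be the position of the first enemy.

Consider the set formed by $x$ and the first $k(x)$ points of its list. If that enemy arrives first in this set and $x$ arrives second, then $x$ is a mistake. Thus

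$$
\operatorname{mis}(\mathcal D)\ge\sum_x\frac1{k(x)(k(x)+1)} .
$$

Select each point independently with probability $p$. Then add every $x$ for which neither $x$ nor any of the first $k(x)-1$ points of its list was selected. The result is consistent. Since $k(k+1)(1-p)^k\le2k^2e^{-pk}\le2/p^2$, its expected size is at most

$$
pn+\sum_x(1-p)^{k(x)}\le pn+2\operatorname{mis}(\mathcal D)/p^2 .
$$

Taking $p=(\operatorname{mis}(\mathcal D)/n)^{1/3}$ proves the upper bound.

For the lower bound, form a block as follows. It has one point $o$ of label $2$. For each $i\le s^2$, it has one point $x_i$ and $s$ copies of a location $c_i$, all of label $1$. For $i\ne j$, put

$$
\rho(c_i,c_j)=\rho(x_i,c_i)=1,\qquad\rho(x_i,o)=3/2,
$$

and let all other distances between distinct locations in the block be $2$. Take $b$ blocks, with distance $3$ between points of different blocks. The triangle inequality holds.

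In each block, count as possible mistakes the first arrival, the point $o$, and the first arrival among all copies of the $c_i$. Any other mistake is a point $x_i$ that arrives after $o$ and before all copies of $c_i$. For each $i$ this has probability $1/((s+1)(s+2))$. So $\operatorname{mis}(\mathcal D)\le4b$.

A consistent subset meets every block, since otherwise all points of that block receive the same label. It must then contain each point $o$. Consequently it contains $x_i$ or a copy of $c_i$ for every $i$ in every block, which gives at least $bs^2$ points. ∎

## Proof of Theorem 5

The rule is invariant under rescaling of the metric, so assume that $\operatorname{diam}\mathcal X\le1/2$. Let $w_j(x)=P_{g^*(x)}(x)-P_j(x)$, so that $L(g)-L^*=\int w_{g(x)}(x)\,\mu(dx)$. Define

$$
W_j(B)=\int_Bw_j\,d\mu,\qquad W(B)=\min_jW_j(B),
$$

$$
r(x)=\min\big\{1,\ \inf\{u\ge0:W(B_u(x))\ge\tau\}\big\}.
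$$

Thus $W(B)$ is the least excess error incurred by giving all of $B$ one label. It is monotone under inclusion, so $r$ is 1-Lipschitz. The next lemma is the population counterpart of Theorem 1. It is proved at the end of this section.

**Lemma 7.** *The function $r$ is bounded away from zero. If the constant in (3) is large enough, every subset of $\mathcal X$ that is $1/41$-sparse for $r$ has at most $N_\tau$ points.*

**Concentration.** Let $\mathcal B$ consist of the test balls and the balls $B_{r(X_i)/10}(X_i)$. Each is determined by at most two samples. Condition on those samples, and apply Bernstein's inequality to the others, for the variables

$$
\mathbb I\{X_l\in B\}\qquad\text{and}\qquad\mathbb I\{X_l\in B\}\big(\mathbb I\{Y_l=j\}-\mathbb I\{Y_l=j'\}\big).
$$

These are bounded by $1$ in absolute value and have variance at most $\mu(B)$. Restoring the omitted samples costs $O(1)$. So, except with probability $2n^{-6}$, each sum over all $n$ samples is within $C(\sqrt{n\mu(B)\log n}+\log n)$ of $n$ times its population value.

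There are at most $4n^4$ such sums, so all the bounds hold on an event $\mathcal E$ of probability at least $1-8/n^2$. On $\mathcal E$, the bound for the first variable shows that $n(B)+\log n$ and $n\mu(B)+\log n$ agree up to an absolute factor. Hence there is an absolute $C_0$ such that, on $\mathcal E$,

$$
\big|n_{j'}(B)-n_j(B)-n\big(W_j(B)-W_{j'}(B)\big)\big|\le C_0\,\sigma(B)\tag{5}
$$

for all $B\in\mathcal B$ and all $j,j'$. Writing $\lambda=\log n/n$, we obtain

$$
B\text{ rejects }j\ \Longrightarrow\ W_j(B)\ge\tau,\tag{6}
$$

$$
B\text{ does not reject }j\ \Longrightarrow\ W_j(B)\le W(B)+\tau+C\big(\sqrt{\mu(B)\lambda}+\lambda\big).\tag{7}
$$

**Size.** If $\hat\gamma$ is finite, every label is rejected by a test ball contained in $B_{\hat\gamma(x)}(x)$. On $\mathcal E$, (6) then gives $W(B_{\hat\gamma(x)}(x))\ge\tau$. So on $\mathcal E$, whether or not $\hat\gamma$ is finite,

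$$
\hat\gamma\ge r.\tag{8}
$$

The set $S$ is $1/5$-sparse for $\hat\gamma$, and hence for $r$. By Lemma 7, $\mathbb E|S|\le N_\tau+8/n$.

**Error.** Fix a maximal set $Z\subseteq\mathcal X$ that is $1/41$-sparse for $r$. By Lemma 7, $|Z|\le N_\tau$. By maximality, each $y\in\mathcal X$ has some $z\in Z$ with

$$
41\rho(y,z)<\max\{r(y),r(z)\}\le r(z)+\rho(y,z).
$$

So the balls $Q_z=B_{r(z)/40}(z)$ cover $\mathcal X$. Those containing no sample have expected total mass at most $\sum_z\mu(Q_z)(1-\mu(Q_z))^n\le N_\tau/n$.

For each remaining $z$, choose a sample $x\in Q_z$ and put $U_z=B_{r(x)/10}(x)\in\mathcal B$. Since $|r(x)-r(z)|\le r(z)/40$,

$$
Q_z\subseteq B_{r(x)/19}(x)\subseteq U_z\subseteq B_{r(z)/2}(z).
$$

The balls $U_z$ have bounded overlap. Indeed, if $y\in U_z$, then $2r(y)/3\le r(z)\le2r(y)$. All such $z$ lie in $B_{r(y)}(y)$ and are at least $r(y)/62$ apart, so there are at most $248^d$ of them.

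We claim that, on $\mathcal E$, *the ball $U_z$ rejects no label that $g_n$ takes on $Q_z$.* Let $y\in Q_z$, let $s$ be its nearest prototype, and let $j$ be the label of $s$, so that $R_j(s)=\hat\gamma(s)$. Suppose that $U_z$ rejects $j$. Some test ball centered at $x$, of radius at most $r(x)/10$, contains the same samples as $U_z$ and so also rejects $j$. Then $\hat\gamma$ is finite, and by (8),

$$
\hat\gamma(s)=R_j(s)\le\rho(s,x)+\hat\gamma(x)/10 .
$$

Some prototype lies within $\hat\gamma(x)/4$ of $x$, and $s$ is at least as close to $y$ as that prototype. Therefore

$$
\rho(s,x)\le2\rho(x,y)+\hat\gamma(x)/4\le\big(\tfrac2{19}+\tfrac14\big)\hat\gamma(x)\le0.4\,\hat\gamma(x).
$$

This gives $\hat\gamma(s)\le0.5\,\hat\gamma(x)$, whereas the Lipschitz property gives $\hat\gamma(s)\ge0.6\,\hat\gamma(x)$. As $\hat\gamma(x)>0$, this is a contradiction, and the claim holds.

Continue on $\mathcal E$. The definition of $r$ gives $W(U_z)<\tau$. By (7), every label $j$ taken by $g_n$ on $Q_z$ satisfies

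$$
W_j(U_z)\le\varepsilon_z:=2\tau+C\big(\sqrt{\mu(U_z)\lambda}+\lambda\big).
$$

Fix a label $j_z$ attaining $W(U_z)$. Let $I$ be the set of those $z$ for which $Q_z$ contains a sample and $g_n$ is not identically $j_z$ on $Q_z$. An occupied ball $Q_z$ contributes at most $\tau$ to the excess error if $z\notin I$, and at most $M\varepsilon_z$ if $z\in I$. It remains to bound $H=\sum_{z\in I}\varepsilon_z$.

For distinct labels $j,j'$ we have $\eta\le w_j+w_{j'}$ pointwise. Hence $\int_{U_z}\eta\,d\mu\le2\varepsilon_z$ for $z\in I$. Apply (2) to $\bigcup_{z\in I}U_z$ and use the bounded overlap to get

$$
\sum_{z\in I}\mu(U_z)\le CH^\theta .
$$

By the Cauchy–Schwarz inequality,

$$
H\le CN_\tau(\tau+\lambda)+C\sqrt{N_\tau\lambda H^\theta},
$$

and so $H\le CN_\tau(\tau+\lambda)+C(N_\tau\lambda)^{1/(2-\theta)}$. Adding the contributions of the other balls and of the complement of $\mathcal E$,

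$$
\mathbb EL(g_n)-L^*\le C\tau N_\tau+CN_\tau\lambda+C(N_\tau\lambda)^{1/(2-\theta)} .
$$

If $N_\tau\lambda\le1$, the last term dominates the middle one. Otherwise the error bound in (4) is trivial. This proves (4).

**Polynomial rates.** Applying (2) to the disagreement set, followed by Jensen's inequality, gives $A'_t\le CA_t^\theta$. Let $\tau=m^{-1-a(1-\theta)}$ and fix $0<\epsilon<a$. With $C$ depending on $\epsilon$,

$$
tA'_t\le Cm^{1-a\theta+\epsilon}\quad(t\le m),\qquad A_t/\tau\le Cm^{1-a\theta+\epsilon}\quad(t\ge m).
$$

So $N_\tau\le m^{1-a\theta+o(1)}$ and $\tau N_\tau\le m^{-a+o(1)}$. Since $\log n/n$ decreases for $n\ge3$, the condition $n\ge m^{1+2a(1-\theta)}$ gives $N_\tau\lambda\le m^{-a(2-\theta)+o(1)}$. Both rates follow from (4).

**Optimality.** For each $\ell\ge1$, take $k_\ell=2\lceil2^{\ell(1-a\theta)}\rceil$ consecutive intervals of length $c_12^{-\ell}$. Choose $c_1$ so that all the intervals together tile $[0,1)$. Put an atom at the midpoint of each interval, with mass equal to its length. Give the atoms of level $\ell$ alternating binary Bayes labels and the margin $\eta=2^{-\ell a(1-\theta)}$.

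The other atoms within distance $u$ of a given atom have total mass at most $4u$, so the SBC holds. Level $\ell$ has mass of order $2^{-\ell a\theta}$. This gives the Tsybakov condition with $\alpha=\theta/(1-\theta)$ when $\theta<1$, while $\eta\equiv1$ when $\theta=1$. The ideal rule is correct on every atom that it draws, so

$$
A_m\le C\sum_{\ell\ge1}2^{-\ell a}\exp(-c_1m2^{-\ell})\le Cm^{-a}.
$$

A rule with $s$ prototypes changes label fewer than $s$ times along the line. Let $\ell$ be the first level with $k_\ell\ge4s$, and split its atoms into $k_\ell/2$ adjacent pairs. At least $k_\ell/4$ pairs receive a single label, and each such pair contains a disagreement with $g^*$. The excess error is therefore at least $c\,2^{-\ell a}\ge c\,s^{-a/(1-a\theta)}$. ∎

### Proof of Lemma 7

If $W(\mathcal X)<\tau$, then $r\equiv1$ and the sparse sets in question have bounded size. Otherwise $r\le1/2$, and $W(B_u(x))\ge\tau$ for all $u>r(x)$.

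Let $G_j=\{g^*=j\}$, and define the *minority mass* of a ball by

$$
p(B)=\min_j\mu(B\setminus G_j).
$$

It is monotone under inclusion. Since $w_j\le1$ and $w_j$ vanishes on $G_j$, we have $\mu(B)\ge p(B)\ge W(B)$.

Suppose that a ball $B$ of radius $u$ has $W(B)\ge\tau$. With probability at least $\mu(B)p(B)\ge\tau^2$, two independent draws fall in $B$ and have different Bayes labels. They are then distinct and within distance $2u$. By the SBC, $u\ge c\tau^{2/\zeta}$. Thus $r\ge c\tau^{2/\zeta}$. In particular, a $1/41$-sparse set $Z$ is finite, and $\log(\max_Zr/\min_Zr)\le C\log(1/\tau)$.

Apply Lemma 6 with

$$
\varphi_z(u)=\tau^{-2}\mu(B_u(z))\,p(B_u(z)),\qquad\Lambda=\tau^{-2},\qquad J=\big\lceil\sqrt{\log(1/\tau)}\big\rceil,
$$

and put $K=\Lambda^{1/J}\le e^{2\sqrt{\log(1/\tau)}}$. We obtain disjoint balls $B=B_u(z)$ with $W(B)\ge\tau$. Both factors of $\varphi_z$ are nondecreasing, so the enlargements $B^+=B_{3u}(z)$ satisfy

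$$
\mu(B^+)\le K\mu(B),\qquad p(B^+)\le Kp(B).
$$

The values $p(B)$ lie in $[\tau,1]$. Keeping the most populated dyadic range gives a number $p_0$ and a subfamily $\mathcal F$ with

$$
p_0\le p(B)\le2p_0\quad(B\in\mathcal F),\qquad|Z|\le e^{C\sqrt{\log(1/\tau)}}\,|\mathcal F|.\tag{9}
$$

If $p_0>1/(8K^2)$, disjointness gives $|\mathcal F|\le8K^2$, and we are done. Otherwise set $t=\lfloor1/(8K^2p_0)\rfloor\ge1$, so that

$$
\frac1{16K^2}\le tp_0\le\frac1{8K^2}.
$$

Fix $B\in\mathcal F$. Let $j$ maximize $\mu(B\cap G_j)$, and call this maximum $q$. Then $q\ge p_0/M$ and $\mu(B)=q+p(B)$. We claim that

$$
\mu(B^+\setminus G_j)\le4K^2p_0.\tag{10}
$$

If $j$ also has the largest mass in $B^+$, the left side equals $p(B^+)\le2Kp_0$. If not, then $q\le p(B^+)\le2Kp_0$, and so $\mu(B^+)\le K(q+p(B))\le4K^2p_0$. This proves (10).

Now draw $t$ prototypes for the ideal rule. By (10), with probability at least $1/2$, none falls in $B^+\setminus G_j$. Conditionally on this event, the prototypes are independent, and each falls in $B\cap G_j$ with probability at least $p_0/M$. So at least one of them does so with conditional probability at least $1-e^{-tp_0/M}\ge tp_0/(2M)$. Both events hold with probability at least $1/(64MK^2)$.

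When both hold, every point of $B$ has a prototype within distance $2u$. Its nearest prototype therefore lies in $B^+$ and has label $j$. The ideal rule is then constant on $B$. It incurs excess error at least $\tau$ there, and disagrees with $g^*$ on mass at least $p_0$. Summing over the disjoint balls of $\mathcal F$,

$$
\frac{A_t}{\tau}\ge\frac{|\mathcal F|}{64MK^2},\qquad tA'_t\ge\frac{tp_0\,|\mathcal F|}{64MK^2}\ge\frac{|\mathcal F|}{1024MK^4}.
$$

Together with (9) and the bound on $K$, this gives $|Z|\le N_\tau$. ∎
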